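# Linear-Size Meshes for Reduced-Basis Neural Operators of Arbitrary Depth and Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Reduced-basis neural operators such as AMOR communicate through a few modes but evaluate their nonlinearities at every mesh node. We show that the modes alone determine how many nodes suffice. Consider any finite mesh with a diagonal mass matrix, on which the constant function and the components of the modes span a space of dimension $k$. For every law of uniformly bounded inputs and every $N$ above a fixed multiple of $k$, there is a weighted submesh of at most $N$ nodes on which every network has mean transfer error $\mathcal O\big(\sqrt{k/N}\log^2(N/k)\big)$, times an explicit factor depending on the norms of its weights. One submesh serves all depths, widths and weights, for a class of activations that includes ReLU, GELU and tanh. For inputs in the modal span the bound is uniform. No smoothness of the modes or inputs is required. The proof extends the linear-size discretization of Batson, Spielman and Srivastava from a subspace to the vector lattice it generates, equipped with a path norm. The rate is optimal up to powers of $\log(N/k)$. The weight factor measures pointwise matrices through their entrywise absolute values, and we prove that spectral norms admit no width-independent bound of this form. The construction is existential.

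## 1. Introduction

Neural operators are intended to be trained on one discretization and evaluated on another [2, 3]. For the Fourier Neural Operator, the retained modes come with a natural grid, and the discretization error can be estimated from the smoothness of the hidden states [4]. Adaptive Modal Operator Refinement (AMOR) [1] replaces the Fourier modes by arbitrary reduced bases. A POD, derivative-informed or learned basis has no grid of its own, so AMOR evaluates each layer on the whole simulation mesh.

Voderholzer, Vetter and O'Leary-Roseberry move AMOR between meshes with a dual encoder that is exact on the modal spaces. They note that this does not control a complete network, because the activations move the hidden states out of those spaces [1, Sec. 2.5]. They also leave open whether the required spatial resolution grows with the spatial dimension. Their universality theorem shows the difficulty: a fixed finite basis can generate essentially arbitrary hidden states.

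We ask whether a number of nodes proportional to the number of modes can nevertheless serve all networks at once. We work on a finite reference mesh with a diagonal mass matrix and with the activations in (2) below. Our contributions are:

- **(C1) One linear-size submesh for all networks.** For any bases and any law of bounded inputs, $\mathcal O(k\varepsilon^{-2}\log^4(1/\varepsilon))$ weighted nodes give mean transfer error $\varepsilon$, relative to an explicit weight factor, for every depth, width and choice of weights. The node count does not depend on the reference resolution, the spatial dimension or the roughness of the inputs (Theorem 1).

- **(C2) Quadrature on a generated lattice.** A positive quadrature rule of this size approximately preserves the inner products of all functions obtained from a $k$-dimensional space by linear combinations and positive parts. The error is measured in a path norm (Theorem 3).

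- **(C3) Lower bounds.** The rate is sharp up to logarithms of the oversampling ratio. If only spectral norms of the weights are bounded, then four hidden layers can keep the error away from zero on every submesh of polynomial size (Theorem 4).

**Related Work.** Hyper-reduction methods select nodes by fitting snapshots of a given nonlinear term [5, 6], and have been used to reduce training costs in operator learning [7]. Our guarantee does not refer to snapshots of the hidden states.

For a $k$-dimensional function space, Batson, Spielman and Srivastava [8] preserve the $L^2$ norm with $\mathcal O(k/\varepsilon^2)$ weighted points. Reis and Rothvoss [9] recently obtained the same size for the $L^1$ norm; see [10] for $0<p\le2$. Sums of more general scalar losses can be sparsified with extra powers of $\log k$ [11]. The closest nonlinear result is that of Gajjar et al. [12]. For one fixed Lipschitz function $f$, they preserve the distances between functions $f(v)$ to additive error with $\mathcal O(k\varepsilon^{-2}\log^3k)$ samples. These results apply one nonlinearity to elements of the space. We know of no published bound linear in $k$ for deep networks.

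Norm-based Rademacher bounds [13, 14] treat deep networks under independent sampling. Independent sampling cannot give linear size: if $k$ modes have disjoint supports, it needs order $k\log k$ points to meet all of them.

## 2. Mathematical Setup and Theory

Let $X$ be a finite reference mesh with positive node weights $\mu$ of total mass one. Fix input and output bases, possibly vector-valued. Let $V\subset\mathbb R^X$ be spanned by the constant function and all scalar components of the modes. Then
$$k:=\dim V\le 1+C_{\rm in}k_{\rm in}+C_{\rm out}k_{\rm out},$$
where $C_{\rm in},C_{\rm out}$ count physical components and $k_{\rm in},k_{\rm out}$ count modes. The letters $C,C_0,C_1$ denote absolute constants.

We merge component and channel indices. For a field $h$ with $w$ channels, put $\|h\|_\mu^2=w^{-1}\sum_c\int h_c^2\,d\mu$. Operator norms $\|\cdot\|$ are induced by these root-mean-square norms, so for square matrices they are spectral norms. For a pointwise matrix $W$, let $\|W\|_{\rm abs}$ be the operator norm of the matrix $(|W_{cc'}|)$.

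### 2.1 Operator Learning Framework

A network $\Psi_\theta$ maps $h^{(0)}=a$ to $h^{(L)}$ through blocks
$$h^{(\ell+1)}=S_\ell h^{(\ell)}+\sigma\big(W_\ell h^{(\ell)}+T_\ell\Pi^\mu_\ell h^{(\ell)}+b_\ell\big)+b'_\ell. \tag{1}$$
Here $S_\ell,W_\ell$ are pointwise matrices and $b_\ell,b'_\ell$ are constant vectors. The map $\Pi_\ell^\mu$ is the $\mu$-orthogonal projection onto a modal space $\mathcal M_\ell\subset V^{w_\ell}$, and $T_\ell:\mathcal M_\ell\to V^{w_{\ell+1}}$ is linear.

This includes AMOR without offsets or conditioning, the setting of its universality theorem. Gates are absorbed into the weights. Residual blocks have $S_\ell=I$, and the transition block has $S_\ell=0$. The lifting and projection are blocks with $T_\ell=0$.

Throughout, we assume
$$\sigma(t)=\int_{[0,\infty)}(t-\xi)_+\,d\varsigma_+(\xi)+\int_{[0,\infty)}(-t-\xi)_+\,d\varsigma_-(\xi), \tag{2}$$
where $\varsigma_\pm$ are signed measures and $|\varsigma_+|+|\varsigma_-|$ has finite mass $\sigma_0$ and finite first moment $\sigma_1$. ReLU has $\sigma_0=1$ and $\sigma_1=0$. By Taylor's formula, (2) also holds for every $C^2$ function with $\sigma(0)=0$ and $\int(1+|t|)|\sigma''(t)|\,dt<\infty$, including GELU and tanh.

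The weight factor of a network at input size $R$ is
$$\mathcal C_\theta(R)=\Big(\prod_\ell\gamma_\ell\Big)\Big(1+\sigma_0\sum_\ell\|T_\ell\|\Big)\Big(R+\sum_\ell\big(4\sigma_0\|b_\ell\|_\mu+4\sigma_1+\|b'_\ell\|_\mu\big)\Big),$$
where
$$\gamma_\ell=\max\big\{1,\ \|S_\ell\|_{\rm abs}+4\sigma_0(\|W_\ell\|_{\rm abs}+\|T_\ell\|)\big\}.$$
For ReLU, let $\Lambda$ be the sum of all these weight norms, omitting identity skips. Then $\mathcal C_\theta(R)\le e^{4\Lambda}(1+\Lambda)(R+4\Lambda)$, whatever the depth and width.

### 2.2 Moving to a Submesh

A *weighted submesh* is a nonnegative measure $\nu$ on $X$ for which $\|\cdot\|_\nu$ is a norm on $V$. Its size is the cardinality of its support. The transferred network $\Psi^\nu_\theta$ is obtained by replacing $\Pi_\ell^\mu$ in (1) by the $\nu$-orthogonal projection $\Pi^\nu_\ell$.

On the support of $\nu$, this is the dual-encoder transfer of [1], with restriction as the transport map and $\operatorname{diag}(\nu)$ as the mass matrix. All modal coefficients are computed from the submesh alone. Once they are known, (1) defines the output at any other node from the input at that node.

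**Theorem 1 (One submesh for all networks).** Let $\mathbb P$ be a law of inputs with $\max_{c,x}|a_c(x)|\le M_\infty$, and let $N\ge C_0C_{\rm in}k$. Put
$$\varepsilon_N=C_1\sqrt{k/N}\,\log^2(N/k).$$
There are a weighted submesh $\nu$ of size at most $N$ and a function $\Delta(a)\ge0$ with $\mathbb E_{a\sim\mathbb P}\Delta(a)\le\varepsilon_N$ such that the following hold for every network (1) with an activation (2).

1. For every input bounded by $M_\infty$,
$$\|\Psi^\nu_\theta(a)-\Psi_\theta(a)\|_\mu\le10\,\Delta(a)\,\mathcal C_\theta(M_\infty).$$
2. For every input $a\in V^{C_{\rm in}}$,
$$\|\Psi^\nu_\theta(a)-\Psi_\theta(a)\|_\mu\le10\,\varepsilon_N\,\mathcal C_\theta(\|a\|_\mu).$$

Both bounds also hold in $\|\cdot\|_\nu$.

The average over inputs in the first part cannot be replaced by a supremum, since a bounded input may vanish exactly on the submesh. The function $\Delta$ does not depend on $\theta$, so the theorem applies to networks trained after the submesh is chosen.

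**Corollary 2 (Training on the submesh).** Consider any law of input–output pairs $(a,u)$ bounded by $M_\infty$, and let $N\ge C_0(C_{\rm in}+C_{\rm out})k$. There is a weighted submesh of size at most $N$ such that, for every network as in Theorem 1,
$$\mathbb E\,\Big|\,\|\Psi_\theta^\nu(a)-u\|_{L^1(\nu)}-\|\Psi_\theta(a)-u\|_{L^1(\mu)}\Big|\le45\,\varepsilon_N\,\mathcal C_\theta(M_\infty).$$
The $L^1$ norms are averaged over components.

### 2.3 Quadrature on the Generated Lattice

For a field $a:X\to[-1,1]^{n_c}$, let $\mathcal H(a)\subset\mathbb R^X$ be the smallest closed, convex, symmetric set such that

- it contains the unit ball of $V$ and the components of $a$;
- it contains $h_+/4$ whenever it contains $h$.

Its span is the vector lattice generated by $V$ and $a$. This is all of $\mathbb R^X$ when the modes separate the nodes. Its gauge is a weighted path norm in the spirit of [14]. Define
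$$\Delta_\nu(a)=\sup_{h\in\mathcal H(a)}\Big|\int h^2\,d\nu-\int h^2\,d\mu\Big|.$$

**Theorem 3 (Linear-size quadrature).** For every law of fields $a:X\to[-1,1]^{n_c}$ and every $N\ge C_0n_ck$, there is a weighted submesh of size at most $N$ with
$$\Delta_\nu(0)\le\mathbb E\,\Delta_\nu(a)\le\varepsilon_N\le\tfrac12 .$$

The proof is given in Appendix A. We perturb the node weights by random signs, but allow the perturbation to be damped on a small fraction of the nodes. By duality, it is then enough to control a mixture of squared networks. We sample networks from the mixture at random amplitudes and glue them so that at most one is active at each node. Gluing commutes with the positive part, so the layers can be removed by the contraction principle. What remains is a glued family of linear functions. We describe it by a code whose length is proportional to $k$, with no factor $\log k$.

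### 2.4 Sharpness

**Theorem 4 (Lower bounds).** The following hold for scalar ReLU AMOR networks with equal input and output bases.

1. Let $q\ge5$ and $n\ge1$, and put $k=n(q+1)$ and $N=n2^{q-1}$. There are a mesh and a basis such that every weighted submesh of size at most $N$ admits a network of width two with $\mathcal C_\theta(1)\le C$ and
$$\|\Psi_\theta^\nu(a)-\Psi_\theta(a)\|_\mu\ge\frac{\sqrt{k/N}}{C\log^{5/2}(N/k)}\qquad\text{for all }a.$$
2. For every $p\ge1$ there is $c_p>0$ with the following property. For all large $k$, there are a mesh and a basis such that every weighted submesh of size at most $k^p$ admits a network with four hidden layers, all operator and bias norms at most $2$, and
$$\|\Psi_\theta^\nu(a)-\Psi_\theta(a)\|_\mu\ge c_p\qquad\text{for all }a.$$

## 3. Discussion

Theorem 1 reduces the cost of the basis transforms in a layer of width $w$ from $\mathcal O(wk|X|)$ to $\mathcal O(wk^2\varepsilon^{-2}\log^4(1/\varepsilon))$, for a fixed number of physical components. The spatial dimension enters only through $k$. The submesh need not resolve the inputs, which may even be bounded white noise.

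The two paths of a block behave differently. The modal maps $T_\ell$ enter through their spectral norms. The pointwise matrices enter through $\|\cdot\|_{\rm abs}$, and the second part of Theorem 4 shows that spectral norms cannot be used for them. Lipschitz stability of a neural operator therefore does not by itself guarantee mesh transfer.

## 4. Limitations

We prove that the submesh exists but give no efficient algorithm for finding it. The absolute constants are too large to give useful node counts for the experiments in [1]. The weight factor can also be large, since $\|W\|_{\rm abs}$ may exceed $\|W\|$ by a factor $\sqrt w$.

The bases are fixed before the submesh is selected. Non-diagonal mass matrices and Lipschitz activations outside (2) are not covered. The upper and lower rates differ by a power of $\log(N/k)$, and smooth modes on low-dimensional domains may permit faster rates.

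## 5. Conclusions

Under the assumptions of Section 2, every reduced basis has a weighted submesh of size proportional to its dimension that serves all networks with a bounded weight factor. The oversampling ratio does not grow with the number of modes. The main open problem is to construct such a submesh in polynomial time.

## Appendix A. Extended Theory

### A.1 Notation and Standing Assumptions

In A.1–A.3, the vectors $p_1,\dots,p_m\in\mathbb R^k$ satisfy
$$\sum_ip_ip_i^\top\preceq I,\qquad |p_i|^2\le\delta\le\tfrac12 . \tag{3}$$
We write $|\cdot|$ for the Euclidean or Frobenius norm, and $Pv=(\langle v,p_i\rangle)_i$. Products and functions of vectors are entrywise. The vector $s$ is uniform on $\{\pm1\}^m$, and $\lambda=m/600$.

A *dyadic list* is a random finite family of matrices $Z_n=2^{j_n}A_n$ of the following kind. The numbers of items with $j_n=j$, for $j\ge0$, are independent Poisson variables of mean $\lambda4^{-j}$. The $A_n$ are independent copies of a random matrix $A$ with $\mathbb E|A|^2\le2$, and are independent of the scales.

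Besides the minimax theorem, we use four standard tools.

- **Contraction [15].** For a nonempty set of pairs $(g,b)\in\mathbb R^m\times\mathbb R$ and a 1-Lipschitz function $\psi$,
$$\mathbb E\sup[\langle s,\psi(g)\rangle+b]\le\mathbb E\sup[\langle s,g\rangle+b].$$
- **Bennett's inequality [16].** A sum of independent centered variables bounded by $\tau$, with total variance at most $\tau^2v$, exceeds $2\tau$ in absolute value with probability at most $2(ev/2)^2$.
- **Hamming concentration [16].** If a subset of $\{\pm1\}^m$ has probability at least $1/2$, then $s$ is at Hamming distance at least $t$ from it with probability at most $2e^{-t^2/m}$.
- **Mecke's formula [17].** For a Poisson process $\mathcal Z$ of finite intensity measure $\zeta$ and bounded measurable $F$,
$$\mathbb E\sum_{z\in\mathcal Z}F(z,\mathcal Z\setminus z)=\int\mathbb EF(z,\mathcal Z)\,d\zeta(z).$$

### A.2 Coding a Dyadic List

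We first expand each matrix in the vectors $p_i$. For $Z\in\mathbb R^{r\times k}$, put $[Z]=\max_i|Zp_i|_\infty$.

Set $R_l=Z$ for all integers $l$ with $2^l\ge[Z]$. To obtain $R_l$ from $R_{l+1}$, start with $R=R_{l+1}$. While $[R]>2^l$, take the first pair $(i,c)$ with $|(Rp_i)_c|>2^l$ and subtract
$$\operatorname{sign}((Rp_i)_c)\,2^l\delta^{-1}e_cp_i^\top$$
from $R$. Let $n_l(Z)$ count these steps, and put $D_l(Z)=R_{l+1}-R_l$.

**Lemma 5 (Greedy expansion).** The procedure terminates at each level, with $[R_l]\le2^l$. For a dyadic list, every $l\in\mathbb Z$ and every $\tau>0$,
$$\mathbb E\sum_nn_l(Z_n)\le m\delta4^{-l},\qquad \mathbb E\sum_n|D_l(Z_n)|^2\le m,\qquad \mathbb E\,\#\{(n,i):|Z_np_i|>\tau\}\le\frac m{\tau^2}.$$

*Proof.* Each step lowers $|R|^2$ by at least $2\cdot4^l/\delta-4^l/\delta$. Hence $\sum_l4^ln_l(Z)\le\delta|Z|^2$. The procedure commutes with dyadic scaling, so
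$$\mathbb E\sum_nn_l(Z_n)=\lambda\sum_{j\ge0}4^{-j}\,\mathbb E\,n_{l-j}(A)\le2\lambda\delta4^{-l}.$$
Since $[D_l]\le3\cdot2^l$, pairing $D_l$ with each of its $n_l$ terms gives $|D_l|^2\le3\cdot4^ln_l/\delta$. This proves the second bound. The third follows from (3) and
$$\sum_{j:\,2^jt>\tau}4^{-j}\le\tfrac43\,t^2/\tau^2. \tag{4}$$
∎

Recording which item each step belongs to would cost a factor $\log m$. The next lemma records only a short hash of the item. The hash is longer at higher levels, where the steps are geometrically fewer.

**Lemma 6 (A short code).** Fix $r,M\ge1$ and $\eta,\kappa\in(0,1]$. There are

- a countable set of messages with weights $Q>0$ and $\sum Q\le1$;
- a randomized encoder that maps each finite labeled list $(\alpha_n,Z_n)$ in $[M]\times\mathbb R^{r\times k}$ to a message;
- a deterministic decoder that maps a message and a node $i$ to a finite list in $[M]\times\mathbb R^r$.

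Say that decoding *succeeds* at $i$ if the output is, up to order and zero vectors, a list $(\alpha_n,y_n)$ with $|y_n-Z_np_i|\le\eta$ for all $n$.

There are finite numbers $\mathrm{len}$ and $\mathrm{fail}$, depending on the matrices but not the labels, such that $\log(1/Q(\text{message}))\le\mathrm{len}$ and the expected number of unsuccessful nodes is at most $\mathrm{fail}$. For a dyadic list,
$$\mathbb E\,\mathrm{len}\le Cm\,\frac{r\delta}{\eta^2}\log\frac{2rM}{\delta\eta\kappa},\qquad \mathbb E\,\mathrm{fail}\le C\kappa m .$$

*Proof.* Let $l_0$ be the largest integer with $10\sqrt r\,2^{l_0}\le\eta$. For $t\ge0$, put $\tau_t=2^{l_0}16^{-t}$, and let $B_t$ be the least power of two that is at least $4^t\tau_t^{-4}\kappa^{-2}$.

*Encoder.* Give each item an independent uniform hash in $[0,1)$. A *$t$-cell* is a label together with a dyadic interval of length $1/B_t$. Each item lies in one $t$-cell, and the cells are nested. The message records, for each $t$, each $t$-cell and each triple $(i,c,\pm)$, the total number of such steps at level $l_0+t$ among the items of that cell.

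There are $K_t=2MB_tmr$ counters at stage $t$. Put $\bar n_t=m\delta4^{-l_0-t}$, and let $Q$ be the product of geometric laws of mean $\bar n_t/K_t$. Then
$$\log\frac1Q\le\mathrm{len}:=\sum_t\Big(\bar n_t+\log(1+K_t/\bar n_t)\sum_nn_{l_0+t}(Z_n)\Big).$$
The logarithm on the right is at most $C\big(t+\log(2rM/(\delta\eta\kappa))\big)$. Lemma 5 gives the bound on $\mathbb E\,\mathrm{len}$.

*Decoder.* Fix a node $i$, and put
$$\xi_{n,t}=D_{l_0+t}(Z_n)p_i,\qquad z_{n,t}=\sum_{t'\ge t}\xi_{n,t'}.$$
The message determines the sum of the $\xi_{n,t}$ over each $t$-cell. Let $\Sigma_t$ be this sum minus its average over the $B_t$ cells with the same label.

Set $Y_t=0$ above the last stage with a nonzero counter, and proceed downward in $t$. For a $t$-cell, let $\widetilde Y_t$ be $\Sigma_t$ plus the sum of $Y_{t+1}$ over its subcells. Put $Y_t=\widetilde Y_t$ if $|\widetilde Y_t|_\infty>5\tau_t$, and $Y_t=0$ otherwise. Output the nonzero values of $Y_0$ with their labels.

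*Correctness.* Call item $n$ *active* at stage $t$ if $|\xi_{n,t}|_\infty>\tau_t$ or $|z_{n,t+1}|_\infty>\tau_{t+1}$. Suppose that for every $t$:

- (a) the active items lie in distinct $t$-cells;
- (b) in each $t$-cell, $\Sigma_t$ differs from the sum of the active $\xi_{n,t}$ by at most $3\tau_t$ in the maximum norm.

We show by downward induction that there are vectors $y_{n,t}$ with three properties:

- in each $t$-cell at most one is nonzero, and their sum is $Y_t$;
- $|y_{n,t}-z_{n,t}|_\infty\le9\tau_t$;
- $y_{n,t}\ne0$ implies $|z_{n,t}|_\infty>\tau_t$.

For large $t$ all these vectors vanish. Assume the claim at $t+1$. Then only active items have $y_{n,t+1}\ne0$. For an inactive item, set $y_{n,t}=0$; here $|z_{n,t}|_\infty\le2\tau_t$. A cell without active items has $|\widetilde Y_t|_\infty\le3\tau_t$, so $Y_t=0$. In a cell with active item $n$,
$$|\widetilde Y_t-z_{n,t}|_\infty\le3\tau_t+9\tau_{t+1}\le4\tau_t .$$
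Thus $y_{n,t}=Y_t$ has the three properties.

At $t=0$ we obtain $|y_{n,0}-Z_np_i|_\infty\le9\tau_0+[R_{l_0}]\le10\tau_0$, so decoding succeeds.

*Failure probability.* Let $\Lambda_{t,i}$ be the number of active items plus $\tau_t^{-2}\sum_n|\xi_{n,t}|^2$. It depends on neither the labels nor the hashes.

Suppose $\Lambda_{t,i}\le B_t$. Condition (a) fails with probability at most $\Lambda_{t,i}^2/(2B_t)$. The difference in (b) equals
$$\sum_{n\text{ inactive}}\big(1_{n\in\text{cell}}-B_t^{-1}\big)\xi_{n,t}-B_t^{-1}\sum_{n\text{ active}}\xi_{n,t},$$
where both sums run over the items with the label of the cell. The second term is at most $\tau_t$ by Cauchy–Schwarz.

For label $\alpha$, coordinate $c$ of the first term is a sum of independent centered variables bounded by $\tau_t$. Its variance is at most $\tau_t^2v_{\alpha,c}/B_t$, where $\sum_{\alpha,c}v_{\alpha,c}\le\Lambda_{t,i}$. By Bennett's inequality and a union bound, (b) fails with probability at most
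$$2B_t\sum_{\alpha,c}\Big(\frac{e\,v_{\alpha,c}}{2B_t}\Big)^2\le\frac{4\Lambda_{t,i}^2}{B_t}.$$
Hence stage $t$ fails with probability at most $\min(1,5\Lambda_{t,i}^2/B_t)\le3\Lambda_{t,i}/\sqrt{B_t}$. This also holds trivially if $\Lambda_{t,i}>B_t$. Define $\mathrm{fail}=\sum_{t,i}3\Lambda_{t,i}/\sqrt{B_t}$.

It remains to count active items. With $l'=l_0-4t-2$,
$$z_{n,t}=Z_np_i-R_{l'}p_i-\sum_{l'\le l<l_0+t}D_lp_i,\qquad [R_{l'}]\le\tau_t/4 .$$
If $|z_{n,t}|_\infty>\tau_t$, then either $|Z_np_i|>\tau_t/4$, or the sum of $5t+2$ terms has norm greater than $\tau_t/2$. Lemma 5, (3) and Markov's inequality, applied at $t$ and $t+1$, now give
$$\mathbb E\sum_i\Lambda_{t,i}\le C(t+1)^2m\tau_t^{-2}.$$
Therefore $\mathbb E\,\mathrm{fail}\le C\kappa m\sum_t(t+1)^22^{-t}$. ∎

### A.3 Gluing Networks

Put $J=\lceil\log_2(1/\delta)\rceil$. Choose $r\le CJ$ so that a chi-square variable with $r$ degrees of freedom lies in $[r/4,4r]$ with probability at least $1-\delta$. Fix multipliers $f^1,\dots,f^M\in[-1,1]^m$, one of which is zero, with $M\le\delta^{-3}$.

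Let $\chi(t)=\min(1,(2-2t)_+)$. Let $\beta(t)=\sin(\frac\pi2\log_2t)$ on $[1,4]$ and $\beta=0$ elsewhere. Both functions are Lipschitz, and
$$\sum_{j\ge0}\beta(2^jt)^2\le1,\quad\text{with equality for }0<t\le2 . \tag{5}$$

A *layout* $\mathbf G$ is a finite family $(j_n,G_n)$ with integers $j_n\ge0$ and $G_n\in\mathbb R^{r\times k}$. It defines weights
$$\omega_{n,i}=\beta\big(2^{j_n}|G_np_i|\big)\,\chi\Big(\max_{n'\ne n}2^{j_{n'}}|G_{n'}p_i|\Big),$$
where an empty maximum is zero. For vectors $h_n\in\mathbb R^m$, put
$$\operatorname{glue}(h_n)=\sum_n2^{j_n}\omega_nh_n .$$
At each node at most one weight is nonzero. Hence
$$\operatorname{glue}\big((h_n)_+\big)=\big(\operatorname{glue}(h_n)\big)_+ . \tag{6}$$

**Lemma 7 (Glued linear functions).** There are a function $\Xi(s)$ with $\mathbb E\,\Xi\le0$ and a function $\mathrm{cost}(\mathbf G,\mathbf v)\in[0,\infty)$ such that
$$\big\langle s,\operatorname{glue}(f^{\alpha_n}Pv_n)\big\rangle\le\Xi(s)+\mathrm{cost}(\mathbf G,\mathbf v)$$
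for all signs, layouts, vectors $v_n\in\mathbb R^k$ and labels $\alpha_n$. If the matrices $Z_n=2^{j_n}\binom{G_n}{v_n^\top}$ form a dyadic list, then $\mathbb E\,\mathrm{cost}\le Cm\sqrt\delta J^2$.

*Proof.* Write $g$ for the glued vector, and $\bar g$ for its truncation to $[-2^J,2^J]$. Split $Z_np_i=(z'_{n,i},z''_{n,i})$ into its first $r$ coordinates and its last coordinate. Then
$$g_i=\sum_nf_i^{\alpha_n}z''_{n,i}\,\beta(|z'_{n,i}|)\,\chi\Big(\max_{n'\ne n}|z'_{n',i}|\Big). \tag{7}$$

Let $U_i^2$ be the sum of $|z''_{n,i}|^2$ over the items with $1/2<|z'_{n,i}|<5$. Then $|g_i|\le U_i$. For a given $G$ and $i$, at most four scales meet this condition. So $\mathbb E|U|^2\le8\lambda$ for a dyadic list.

For $1\le t\le J$, apply Lemma 6 with $r+1$ rows, $\eta=2^{-t}$ and $\kappa=16^{-J}$. Let $g^t$ be the result of evaluating (7) on the decoded lists and truncating to $[-2^J,2^J]$. Put $g^0=0$, with a single trivial message and $\mathrm{len}_0=\mathrm{fail}_0=0$.

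At a successful node, at most two items contribute to the difference between the exact and decoded values of (7). Both are counted in $U_i$, so $|g^t_i-\bar g_i|\le C2^{-t}(1+U_i)$. The mean of $|g^t-\bar g|^2$ over the hashes is therefore at most
$$\mathcal E_t:=C4^{-t}(m+|U|^2)+4^{J+1}\,\mathrm{fail}_t .$$
For a dyadic list,
$$\mathbb E\,\mathcal E_t\le Cm4^{-t},\qquad\mathbb E\,\mathrm{len}_t\le Cm\delta J^24^t. \tag{8}$$

Put $\vartheta_t=4^tJ\sqrt\delta$. The increment $u=g^t-g^{t-1}$ is a function of two messages. Summing over all pairs of messages, define
$$\Xi_t(s)=\vartheta_t^{-1}\log\sum Q_tQ_{t-1}\exp\big(\vartheta_t\langle s,u\rangle-\vartheta_t^2|u|^2/2\big).$$
Jensen's inequality and $\cosh x\le e^{x^2/2}$ give $\mathbb E\,\Xi_t\le0$. Keeping only the term of the actual messages gives
$$\langle s,u\rangle\le\Xi_t(s)+(\mathrm{len}_t+\mathrm{len}_{t-1})/\vartheta_t+\vartheta_t|u|^2/2 .$$

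Sum over $t$, average over the hashes, and use $|g-\bar g|_1\le2^{-J}|U|^2$. The required inequality holds with $\Xi=\sum_t\Xi_t$ and
$$\mathrm{cost}=\sum_{t=1}^J\Big(\frac{\mathrm{len}_t+\mathrm{len}_{t-1}}{\vartheta_t}+\vartheta_t(\mathcal E_t+\mathcal E_{t-1})\Big)+\sqrt{m\mathcal E_J}+2^{-J}|U|^2 .$$
This does not depend on the labels. By (8), each of its terms has expectation at most $CmJ\sqrt\delta$. ∎

We now pass from linear functions to networks of any depth. Each network $h$ is paired with a finitely supported probability measure $\rho$ on the unit ball of $\mathbb R^k$, which records the linear functions from which $h$ is built.

Let $\mathcal P_0$ be the convex hull of the pairs $(f^\alpha Pv,\ \text{point mass at }v)$ with $|v|\le1$. Let $\mathcal P_{t+1}$ be the convex hull of $\mathcal P_0$ and the pairs $(\pm h_+/4,\rho)$ with $(h,\rho)\in\mathcal P_t$. These sets increase to a union $\mathcal P$. Since one multiplier is zero, $(0,\rho)\in\mathcal P_0$ for every $\rho$. Induction and Jensen's inequality give
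$$h_i^2\le e_i(\rho)^2:=\int\langle v,p_i\rangle^2\,d\rho(v),\qquad\sum_ie_i(\rho)^2\le1 . \tag{9}$$

For a layout and pairs $(h_n,\rho_n)$, let $\bar c$ be the mean of $\mathrm{cost}(\mathbf G,\mathbf v)$ over independent $v_n\sim\rho_n$.

**Lemma 8 (Removing the layers).** With the supremum taken over all layouts and all pairs $(h_n,\rho_n)\in\mathcal P$,
$$\mathbb E\sup\big[\langle s,\operatorname{glue}(h_n)\rangle-2\bar c\,\big]\le0 .$$

*Proof.* Let $H_t(s)$ be the supremum restricted to pairs in $\mathcal P_t$. Both $\langle s,\operatorname{glue}(h_n)\rangle$ and $\bar c$ are affine in each pair separately. Averaging Lemma 7 therefore gives
$$\langle s,\operatorname{glue}(h_n)\rangle-\bar c\le\Xi(s)\quad\text{for pairs in }\mathcal P_0. \tag{10}$$
In particular, $\mathbb EH_0\le0$.

For the same reason, $H_{t+1}$ may be computed using only generators of $\mathcal P_{t+1}$. Sort the items by the three kinds of generator. By (6), the glued vector is
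$$g+\tfrac14g'_+-\tfrac14g''_+ ,$$
where $g$ is glued from pairs in $\mathcal P_0$, and $g',g''$ from pairs in $\mathcal P_t$. In each of these three vectors, the items of the other kinds use the pair $(0,\rho_n)$. All three therefore have the same $\bar c$, and the objective equals
$$\big[\langle s,g\rangle-\bar c\,\big]+\tfrac14\big[\langle s,g'_+\rangle-2\bar c\,\big]+\tfrac14\big[\langle s,-g''_+\rangle-2\bar c\,\big].$$
By (10) and contraction, $\mathbb EH_{t+1}\le\mathbb E\,\Xi+\frac12\mathbb EH_t\le0$. Let $t\to\infty$. ∎

Let $\mathcal D=\{d\in[0,1]^m:\sum_i(1-d_i)\le m/100\}$.

**Proposition 9 (Damped random signs).** Under (3) and $M\le\delta^{-3}$,
$$\mathbb E\min_{d\in\mathcal D}\ \sup_{(h,\rho)\in\mathcal P}|\langle sd,h^2\rangle|\le C\sqrt\delta J^2 .$$

*Proof.* By the minimax theorem, the quantity inside the expectation equals $\sup_q\min_d\langle sd,q\rangle$. Here $q$ ranges over the finite mixtures
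$$q=\sum_\iota\pi_\iota\epsilon_\iota h_\iota^2,$$
with $\pi$ a probability vector, $\epsilon_\iota=\pm1$ and $(h_\iota,\rho_\iota)\in\mathcal P$. Fix such a mixture.

*A random layout.* Draw the scales $j_n$ as for a dyadic list. Give each item an independent index $\iota$ with law $\pi$, and let $(h_n,\rho_n,\epsilon_n)$ be the corresponding data. Given the index, let $G_n$ have $r$ independent centered Gaussian rows with covariance $r^{-1}\int vv^\top d\rho_n$.

After independent vectors $v_n\sim\rho_n$ are appended, this is a dyadic list. Thus $\mathbb E\,\bar c\le Cm\sqrt\delta J^2$ by Lemma 7. Define
$$\chi_i=\chi\Big(\max_n2^{j_n}|G_np_i|\Big),\qquad d_i=\mathbb E\chi_i^2 .$$
By (4) with $\tau=1/2$, we have $\sum_i(1-d_i)\le16\lambda/3$. Hence $d\in\mathcal D$.

*Recovering the mixture.* Let $\psi(t)=\min(t^2,64)$. Let $g^\pm$ be the glued vector in which $h_n$ is replaced by zero unless $\epsilon_n=\pm1$. Put $F=\psi(g^+)-\psi(g^-)$. Mecke's formula gives
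$$\mathbb EF_i=\lambda\sum_\iota\pi_\iota\epsilon_\iota\,\mathbb E\sum_{j\ge0}4^{-j}\,\psi\big(2^j\beta(2^j|G_\iota p_i|)\,\chi_i\,h_{\iota,i}\big),$$
where the Gaussian matrix $G_\iota$ is independent of $\chi_i$.

Write $e=e_i(\rho_\iota)\le1$. With probability at least $1-\delta$ we have $e/2\le|G_\iota p_i|\le2e$. In that case, (9) shows that every argument of $\psi$ has absolute value at most $8$. By (5), the inner sum then equals $\chi_i^2h_{\iota,i}^2$. In all cases both quantities lie in $[0,e^2]$. Consequently,
$$|\mathbb EF-\lambda\,dq|_1\le\lambda\delta . \tag{11}$$

*Conclusion.* The functions $\pm\psi/16$ are 1-Lipschitz. By contraction and Lemma 8, there is a function $\Xi'(s)$ with $\mathbb E\,\Xi'\le0$, independent of the mixture and the layout, such that $\langle s,F\rangle\le\Xi'(s)+64\bar c$. Averaging over the random layout and using (11),
$$\langle sd,q\rangle\le\Xi'(s)/\lambda+C\sqrt\delta J^2 .$$
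Take the supremum over mixtures and then the expectation over $s$. ∎

### A.4 Construction of the Submesh

Two properties follow from the minimality of $\mathcal H(a)$.

- **(H1)** If $\|v\|_\nu^2\le2\|v\|_\mu^2$ on $V$, then $\|h\|_\mu\le1$ and $\|h\|_\nu\le\sqrt2$ for all $h\in\mathcal H(a)$.
- **(H2)** For each $h\in\mathcal H(a)$ there is $h'\in\mathcal H(a')$ with $\|h-h'\|_\infty\le\|a-a'\|_\infty$.

Indeed, the functions satisfying either conclusion form a closed, convex, symmetric set that contains the generators and is stable under $h\mapsto h_+/4$.

**Lemma 10 (Removing a fraction of the nodes).** There is an absolute constant $\kappa_0>0$ with the following property. Let the law of $a$ have finite support. Let $\nu$ have size $m\ge C_0n_ck$ and satisfy $\|v\|_\nu^2\le2\|v\|_\mu^2$ on $V$. Then there is a nonnegative measure $\nu'$ of size at most $(1-\kappa_0)m$ with
$$\mathbb E\Delta_{\nu'}(a)\le\mathbb E\Delta_\nu(a)+C\sqrt{k/m}\,\log^2(m/k).$$

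*Proof.* Write $x_i$ and $\nu_i$ for the nodes and weights, and define the seminorm
$$\|y\|_*=\mathbb E_a\sup_{h\in\mathcal H(a)}\Big|\sum_iy_i\nu_ih(x_i)^2\Big|.$$
Let $\mathbf p(x)\in\mathbb R^k$ list the values of a $\mu$-orthonormal basis of $V$. Put $\delta=100k/m$, so that $\delta\le1/(2n_c)$ for large $C_0$.

*Excluding nodes.* Fix $I\subset[m]$ with $|I|\le m/100$. Let $I'$ consist of $I$ and all nodes with $\nu_i|\mathbf p(x_i)|^2>2\delta$ or $\nu_i>200/m$. Since $\sum_i\nu_i|\mathbf p(x_i)|^2\le2k$ and $\sum_i\nu_i\le2$, we have $|I'|\le3m/100$.

Set $p_i=\sqrt{\nu_i/2}\,\mathbf p(x_i)$ outside $I'$ and $p_i=0$ on $I'$. Then (3) holds. Let $\mathcal Q(a)$ be the convex hull of the vectors $\pm\big(1_{i\notin I'}\,\nu_ih(x_i)^2\big)_i$ with $h\in\mathcal H(a)$.

Let $\mathbf a$ be the concatenation of any $n=\lceil1/\delta\rceil$ fields $a_1,\dots,a_n$. Take as multipliers $0$, $1$ and the components of $\mathbf a$. There are at most $\delta^{-3}$ of them. For $h\in\mathcal H(\mathbf a)$, the vector $\big(1_{i\notin I'}\sqrt{\nu_i/2}\,h(x_i)\big)_i$ is a limit of first entries of pairs in $\mathcal P$. This follows from minimality and $1\in V$. Proposition 9 gives
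$$\mathbb E_s\min_{d\in\mathcal D}\sup_{q\in\mathcal Q(\mathbf a)}\langle sd,q\rangle\le C\sqrt\delta J^2 . \tag{12}$$

*Averaging over inputs.* Consider $q=\mathbb E_aq_a$ with $q_a\in\mathcal Q(a)$. By (H2), each $h\in\mathcal H(a)$ has a partner $h'\in\mathcal H(0)$ with $|h^2-h'^2|\le|h+h'|$. By (H1) and $\nu_i\le200/m$ outside $I'$, there is therefore $q^0_a\in\mathcal Q(0)$ with $|q_a-q_a^0|\le C/\sqrt m$.

Draw $a_1,\dots,a_n$ independently from the input law, and put
$$\hat q=\mathbb E_aq^0_a+\frac1n\sum_l\big(q_{a_l}-q^0_{a_l}\big)\in3\mathcal Q(\mathbf a).$$
Then $\mathbb E|q-\hat q|_1\le\sqrt m\,\mathbb E|q-\hat q|\le C/\sqrt n$. Thus, for every $s$,
$$\min_{d\in\mathcal D}\langle sd,q\rangle\le3\,\mathbb E_{\mathbf a}\min_{d\in\mathcal D}\sup_{q'\in\mathcal Q(\mathbf a)}\langle sd,q'\rangle+C\sqrt\delta .$$
The right side does not depend on $q$. Apply the minimax theorem, (12) and Markov's inequality, and then set $d=0$ on $I'$. With probability at least $1/2$, we obtain a vector $y=2sd$ with
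$$y|_I=0,\qquad\|y\|_*\le\gamma:=C\sqrt\delta J^2,\qquad|2s-y|_1\le0.08m . \tag{13}$$

*Making weights vanish.* By Hamming concentration with $t=m/100$, a vector satisfying (13) with $0.12m$ in place of $0.08m$ exists except with probability $2e^{-m/10^4}$.

Choose $\kappa_0\le1/100$ so that at most $e^{m/20000}$ sets $I$ have $|I|\le\kappa_0m$. For large $C_0$, a union bound yields one $s$ that works for all these sets and has at least $m/2$ negative entries.

Let $y^*$ minimize $|2s-y|_1$ subject to $\|y\|_*\le\gamma$ and $y_i\ge-1$ for all $i$. The minimum is at least $m/2$. Put $I=\{i:y_i^*=-1\}$. If $|I|\le\kappa_0m$, a small move from $y^*$ toward the vector supplied for $I$ stays feasible and lowers the objective. This is impossible, so $|I|>\kappa_0m$.

The weights $\nu'_i=(1+y_i^*)\nu_i$ have the required properties. ∎

*Proof of Theorem 3.* Suppose first that the law has finite support. Start from $\nu=\mu$ and apply Lemma 10 while the size exceeds $N$. The sizes decrease at least geometrically, so the errors sum to at most $C\sqrt{k/N}\log^2(N/k)$.

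For large $C_0$ this sum is at most $1/2$. Since $\mathcal H(0)\subset\mathcal H(a)$, we have $\Delta_\nu(0)\le\mathbb E\Delta_\nu(a)\le1/2$ at every stage. This maintains the hypothesis of Lemma 10 and shows that $\|\cdot\|_\nu$ is a norm on $V$.

For a general law, round the entries of $a$ to a grid of spacing $k/N$ and use the submesh of the rounded law. By (H1) and (H2), rounding changes $\Delta_\nu(a)$ by at most $Ck/N$. Choose $C_1$ to cover both terms, and then $C_0$ so that $\varepsilon_N\le1/2$. ∎

### A.5 Proof of the Main Theorem

Fix a field $a'$ bounded by one. Let $\|\cdot\|_{\mathcal H}$ be the gauge of $\mathcal H(a')$, extended to multichannel fields by the root mean square over channels.

**Lemma 11 (Propagation through a network).** If $\Delta_\nu(0)\le1/2$ and $\|a\|_{\mathcal H}\le R$, then $\|\Psi_\theta(a)\|_{\mathcal H}\le\mathcal C_\theta(R)$. Moreover, $\Psi^\nu_\theta(a)-\Psi_\theta(a)$ has norm at most $10\,\Delta_\nu(a')\,\mathcal C_\theta(R)$ in both $\|\cdot\|_\mu$ and $\|\cdot\|_\nu$.

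*Proof.* Write $\Delta=\Delta_\nu(a')$. We have $\|h\|_\mu\le\|h\|_{\mathcal H}$, with equality for fields with components in $V$. The triangle inequality gives $\|Wh\|_{\mathcal H}\le\|W\|_{\rm abs}\|h\|_{\mathcal H}$. From $\|h_+\|_{\mathcal H}\le4\|h\|_{\mathcal H}$ and (2),
$$\|\sigma(h)\|_{\mathcal H}\le4\sigma_0\|h\|_{\mathcal H}+4\sigma_1 .$$
The reference states therefore satisfy
$$\|h^{(\ell+1)}\|_{\mathcal H}\le\gamma_\ell\|h^{(\ell)}\|_{\mathcal H}+4\sigma_0\|b_\ell\|_\mu+4\sigma_1+\|b'_\ell\|_\mu . \tag{14}$$
This proves the first claim.

Polarization and Cauchy–Schwarz over channels give
$$|\langle h,h'\rangle_\nu-\langle h,h'\rangle_\mu|\le2\Delta\|h\|_{\mathcal H}\|h'\|_{\mathcal H}. \tag{15}$$
Let $g=\Pi_\ell^\nu h-\Pi_\ell^\mu h\in\mathcal M_\ell$. Since $h-\Pi_\ell^\mu h$ is $\mu$-orthogonal to $g$,
$$\tfrac12\|g\|_\mu^2\le\|g\|_\nu^2=\langle h-\Pi_\ell^\mu h,g\rangle_\nu\le4\Delta\|h\|_{\mathcal H}\|g\|_\mu .$$
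Hence $\|g\|_\mu\le8\Delta\|h\|_{\mathcal H}$.

We also have $\|\Pi^\nu_\ell h\|_\mu\le\sqrt2\|h\|_\nu$, and $\|v\|_\nu\le\sqrt{3/2}\,\|v\|_\mu$ on $V$. The activation is $\sigma_0$-Lipschitz. Let $E_\ell$ be the larger of the two norms of the difference between the transferred and reference states. Then $E_0=0$ and
$$E_{\ell+1}\le\gamma_\ell E_\ell+10\,\sigma_0\|T_\ell\|\,\Delta\,\|h^{(\ell)}\|_{\mathcal H}.$$
Together with (14), this proves the second claim. ∎

*Proof of Theorem 1.* We may assume $M_\infty>0$. Apply Theorem 3 to $a/M_\infty$, and put $\Delta(a)=\Delta_\nu(a/M_\infty)$. The first part is Lemma 11 with $a'=a/M_\infty$. The second is Lemma 11 with $a'=0$. ∎

*Proof of Corollary 2.* Apply Theorem 3 to $a'=(a,u)/M_\infty$. Write $\Delta=\Delta_\nu(a')$ and $\mathcal C=\mathcal C_\theta(M_\infty)$. By Lemma 11 and $\nu(X)\le3/2$, replacing $\Psi_\theta^\nu$ by $\Psi_\theta$ changes the $L^1(\nu)$ loss by at most $13\Delta\mathcal C$.

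The field $|\Psi_\theta(a)-u|$ has gauge at most $16\mathcal C$. By (15) with $h'=1$, replacing $\nu$ by $\mu$ changes the loss by at most a further $32\Delta\mathcal C$. Take expectations. ∎

### A.6 Proof of the Lower Bounds

*Proof of Theorem 4, part 1.* Let $X$ consist of $n$ copies of $\{\pm1\}^q$, with uniform weights. On each copy, take the constant and the $q$ coordinates as modes, normalized and extended by zero.

Some copy contains at most $2^{q-1}$ nodes of the submesh. Both projections act on the copies separately. We work on this copy and, by homogeneity of ReLU, normalize its mass to one.

The mean of $\Pi^\nu h-\Pi^\mu h$ has the form $\sum_x\omega(x)h(x)$, where $\omega=-2^{-q}$ off the submesh. Hence $|\omega|\ge2^{-(q+1)/2}$.

Let $H(x,y)$ be the Hamming distance. The matrix $(\mathrm i^{H(x,y)})$ is a tensor power of $\left(\begin{smallmatrix}1&\mathrm i\\ \mathrm i&1\end{smallmatrix}\right)$, so it is $2^{q/2}$ times a unitary matrix. Some $y$ therefore satisfies
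$$\Big|\sum_x\omega(x)\,\mathrm i^{H(x,y)}\Big|\ge|\omega| .$$
Taking second differences, we can write $\mathrm i^t=\sum_{j=-1}^{q-1}c_j(t-j)_+$ for $t\in\{0,\dots,q\}$, with $|c_j|\le4$. Each function $u=H(\cdot,y)-j$ lies in $V$ and has norm at most $q+1$. For one of them,
$$\frac{\|\Pi^\nu u_+-\Pi^\mu u_+\|_\mu}{\|u\|_\mu}\ge\frac{2^{-(q+1)/2}}{4(q+1)^2}=\frac{\sqrt{k/N}}{8(q+1)^{5/2}} .$$
Moreover, $q+1\le C\log(N/k)$.

Normalize $u$ to $\|u\|_\mu=1$ on $X$. The lifting creates a constant channel and a zero channel. The first block decodes $u$ from the constant channel and writes $u_+$ into the other. The transition computes $(\pm\Pi u_+)_+$, and the projection subtracts these two channels. The output is $\Pi u_+$, and all weight norms are bounded by an absolute constant. ∎

*Proof of Theorem 4, part 2.* Let $X=\{\pm1\}^n$ with uniform weights and modes $1,x_1,\dots,x_n$, where $n=k-1$. Channel vectors carry the root-mean-square norm. Define features indexed by $\zeta\in\{\pm1\}^n$:
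$$\phi_x(\zeta)=\big(\langle\zeta,x\rangle/\sqrt n\big)_+ .$$

Fix an even integer $q>p$, and let $P_q$ project functions of $\zeta$ onto the Walsh characters $\zeta^S$ with $|S|=q$. By symmetry,
$$P_q\phi_x=\hat\phi\sum_{|S|=q}x^S\zeta^S$$
for a scalar $\hat\phi$. Its norm $\alpha=|\hat\phi|\binom nq^{1/2}\le1$ does not depend on $x$.

The normalized sum of these characters is a polynomial in $\langle\zeta,x\rangle/\sqrt n$ that converges to the normalized Hermite polynomial of degree $q$. By the central limit theorem, $\alpha$ converges to the absolute value of the corresponding Hermite coefficient of ReLU. This limit is $(q-3)!!/\sqrt{2\pi\,q!}>0$.

For large $n$, the submesh has at most $k^p\le\binom nq/16$ nodes. Let $W$ be the orthogonal projection onto the span of the vectors $P_q\phi_x$ at these nodes. Then $\|W\phi_x\|=\alpha$ on the submesh. By orthogonality of the characters $x^S$,
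$$\int\|W\phi_x\|^2\,d\mu(x)=\hat\phi^2\operatorname{rank}W\le\alpha^2/16 .$$

For $w=2^n$, the map
$$W':v\mapsto\Big(w^{-1/2}\sum_c\xi_cv_c\Big)_{\xi\in\{\pm1\}^w}$$
is an isometry. By Khintchine's inequality, the channel mean of $(W'v)_+$ lies between $\|v\|/4$ and $\|v\|/2$. Therefore
$$g(x)=\big(\alpha/4-\operatorname{mean}(W'W\phi_x)_+\big)_+$$
vanishes on the submesh, while $\int g\,d\mu\ge\alpha/8$.

To realize this in AMOR, use three channel groups of size $2^w$. Replicate channels where necessary, and read replicated channels by averaging. This preserves root-mean-square operator norms. The lifting sets the first group to one and the others to zero. The four hidden layers act as follows.

1. The first block writes $\phi_x$ into the second group through its modal path.
2. The transition writes $(W'W\phi_x)_+$ into the first group and clears the others.
3. The next block writes $g$ into the second group.
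4. The last block writes the constant-mode coefficient of $g$ into the third group.

The projection averages the third group. All operator and bias norms are at most $2$. The reference output is the constant $\int g\,d\mu\ge\alpha/8$, and the transferred output is zero. ∎

### A.7 Relation to Other Constructions

The expansion in Lemma 5 is a thresholded matching pursuit [18]. Each stage of Lemma 6 is a heavy-hitter sketch of the kind introduced in [19], and the random amplitudes in Proposition 9 resemble precision sampling [20]. Lemma 7 is a chaining argument with code lengths, as in [21]. Removing layers by contraction is standard for Rademacher complexity [13, 14]. The last step of Lemma 10 adapts Rothvoss's projection argument [22], and its iteration follows [23].

To our knowledge, the new steps are the gluing construction, which makes contraction available for linear-size sparsification, and the nested hashing that removes the factor $\log k$ across scales.

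The first lower bound follows the cube and direct-sum pattern of [24]. The second is analogous to the failure of spectral norms to control sample complexity independently of width [25]. Here the network is chosen against an arbitrary, optimally placed set of nodes.
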